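\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\db}{\Delta\mathbf{b}}
\DeclareMathOperator{\softmax}{softmax}

\title{Local Steps Without Drift Bounds: A Short Convergence Proof\\
for Heterogeneity-Guided Client Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning with non-IID data, the choice of participating clients
limits how close training gets to a stationary point. Chen and Vikalo quantified
this effect for arbitrary sampling policies in their analysis of HiCS-FL. Their
proof, like the usual analyses of federated averaging, bounds the drift of the
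local models and substitutes the result into a descent inequality. In this paper,
we prove their convergence theorem without estimating the drift. We follow a
convex quadratic through one local step of one client, and the resulting
inequality telescopes. The proof takes about half a page, uses no auxiliary
lemma, improves all three constants, and extends the range of learning rates from
$\eta\le 1/(8LR)$ to $\eta<1/(3LR)$. We also treat their other theorem, on
estimating label entropy. It is false as printed, and we give a short proof of a
corrected statement with the same constants.
\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model on data that stay with the clients.
In federated averaging (FedAvg) \cite{fedavg}, a few clients are selected in each
round, each takes several stochastic gradient steps, and the server averages the
results. When the data are not IID, different clients pull the model in different
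directions, so it matters which of them are selected.

Chen and Vikalo \cite{hics} proposed HiCS-FL, a policy that estimates how balanced
each client's labels are and favors the balanced clients. Their main guarantee
\cite[Theorem 3.4]{hics} bounds the squared gradient of a smooth nonconvex
objective under any sampling policy. The policy enters only through a weighted
average of the clients' gradient dissimilarities. The proof combines a recursion
for the distance between local and global models (the \emph{client drift}) with
separate estimates for the mean and the second moment of the aggregated update.

In this paper, we replace these three estimates by one. Smoothness bounds the
objective above by a convex quadratic centered at the server's model. By
convexity, it suffices to evaluate this quadratic on one client at a time. Going
back by one local step then changes its curvature slightly and produces exactly
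the terms that appear in the theorem. Going back to the start of the round brings
us to the center of the quadratic, where the curvature is irrelevant.

Our contributions are: (1) a self-contained proof of the convergence theorem at
full strength, including the explicit constants in the appendix of \cite{hics}
(Theorem~\ref{thm:conv}, proved in Appendix~\ref{app:conv}); (2) better constants
and a larger range of learning rates, from the same proof; and (3) counterexamples
to the printed entropy estimation theorem \cite[Theorem 3.3]{hics}, with a short
proof of a corrected version (Theorem~\ref{thm:est}). The two theorems are
logically independent, and we number them as in \cite{hics}.

\section{Background and Related Work}
\label{sec:background}

Consider $N$ clients with losses $F_k:\mathbb{R}^d\to\mathbb{R}$ and the objective
\[
F(\theta)=\sum_{k=1}^N p_kF_k(\theta),\qquad p_k\ge0,\quad \sum_{k=1}^Np_k=1,
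\qquad F^*=\inf F>-\infty .
\]
The initial model $\theta^0$ is fixed. In round $t$ the server selects a set
$\mathcal{S}^t$ of $K$ clients, by any rule that may depend on the past. Each
selected client takes $R$ steps with learning rate $\eta$, and the server averages:
\begin{equation}
\label{eq:alg}
\theta_k^{t,0}=\theta^t,\qquad
\theta_k^{t,r+1}=\theta_k^{t,r}-\eta\, g_k(\theta_k^{t,r}),\qquad
\theta^{t+1}=\frac1K\sum_{k\in\mathcal{S}^t}\theta_k^{t,R}.
\end{equation}
Here $g_k$ is a stochastic gradient of $F_k$. This is the iteration analyzed in
\cite[Appendix A.7]{hics}, where the steps are called epochs. The sampling
probabilities are normalized to sum to one, so that
$\omega_k^t=\mathbb{P}(k\in\mathcal{S}^t)/K$. For an adaptive policy this
probability includes the randomness of earlier rounds. Norms without a subscript
are Euclidean.

The proof in \cite{hics} adapts that of Yang, Fang and Liu \cite{yang}. It relies
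on a drift recursion of the kind used by Karimireddy et al.\ \cite{scaffold} and
Reddi et al.\ \cite{fedopt}. Other analyses bound the drift in terms of itself and
rearrange \cite{fednova}, or expand it in past gradients and absorb these into the
negative terms of the descent inequality, as Zhou and Cong \cite{zhou} do for IID
clients. Wang and Ji \cite{wangji} handle arbitrary participation with nested
recursions. Recent work on selection bias \cite[Lemma D.10]{morishita} and on
general noise conditions \cite[Lemma 6]{abc} also proves a separate drift lemma.

The closest precedent for our argument is the analysis of nonconvex SVRG by Reddi
et al.\ \cite{svrg}. They use the potential $F(y)+c_r\|y-\theta\|^2$, where
$\theta$ is a snapshot and $c_r$ is chosen backward in time. A potential of this
form is applied to local steps in the analysis of Mime \cite{mime}. We borrow the
idea of a step-dependent quadratic penalty. Our change is to replace $F(y)$ by its
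\emph{linearization} at the server's model. The potential then becomes convex, so
it passes through aggregation. It also measures progress directly by
$\nabla F(\theta^t)$, and it compares $\nabla F_k$ with $\nabla F$ only at
$\theta^t$. The final summation over rounds is the standard one for nonconvex SGD
\cite{ghadimi}.

\section{Short Proofs of the Guarantees for HiCS-FL}

\subsection{Class Imbalance and Gradient Dissimilarity}

Heterogeneity enters the convergence theorem through the following condition.

\begin{assumption}[Bounded dissimilarity]
\label{ass:dis}
There are constants $\sigma_1,\dots,\sigma_N$ such that
$\|\nabla F_k(\theta^t)-\nabla F(\theta^t)\|^2\le\sigma_k^2$ for every client $k$
and round $t$.
\end{assumption}

Let $\D^{(k)}$ be the label distribution of client $k$ over $C\ge2$ classes, let
$\U$ be the uniform distribution, and let $H$ be Shannon entropy. Assumption 3.1
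of \cite{hics} is the case
\begin{equation}
\label{eq:sigmak}
\sigma_k^2=\kappa-\rho\, e^{\beta(H(\D^{(k)})-\ln C)},\qquad
\beta>0,\quad\kappa>\rho>0 .
\end{equation}
Our proof does not depend on this particular form.

\subsection{Estimating Data Heterogeneity}

HiCS-FL estimates the entropy of $\D^{(k)}$ by
$\hat H(\D^{(k)})=H(\softmax(\db^{(k)}/T))$, where $\db^{(k)}$ is the client's
update of the output layer's bias and $T>0$ is a temperature. Under the
cross-entropy loss, a sample with label $y$ and predicted distribution
$\mathbf{s}$ has bias gradient $\mathbf{s}-\mathbf{e}_y$, where $\mathbf{e}_y$ is
the $y$-th unit vector. Hence $\db^{(k)}$ is $\eta R$ times an average of vectors
$\mathbf{e}_y-\mathbf{s}$. Its coordinates sum to zero and are at most $\eta R$ in
absolute value. We use the same model for its mean as
\cite[Eq.~(6) and Appendix A.6]{hics}.

\begin{assumption}[Mean update]
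\label{ass:mean}
There is a nonnegative vector $\mathcal{E}\in\mathbb{R}^C$ with
$S=\sum_i\mathcal{E}_i\le1$ such that
$\E\,\db^{(j)}=\eta R\,(S\D^{(j)}-\mathcal{E})$ for each of the two clients
$j\in\{u,k\}$ being compared.
\end{assumption}

Here $\mathcal{E}_i$ is the mean confidence wrongly assigned to class $i$; see
Appendix~\ref{app:mean}. Put
\[
\tau=\frac{\eta R}{T},\qquad
\delta=\max_i\Big|\frac SC-\mathcal{E}_i\Big|,\qquad
\mathcal{C}=\frac{\tau^2}{C^2}+\tau\ln C,\qquad
\nu=\frac1T\,\E\big\|\db^{(u)}-\E\,\db^{(u)}\big\|_\infty .
\]

\begin{theorem}
\label{thm:est}
Let Assumption~\ref{ass:mean} hold. Suppose that
$\|\db^{(k)}\|_\infty\le\frac T2\ln C$ almost surely, which is automatic if
$\tau\le\frac12\ln C$. Then
\begin{equation}
\label{eq:est}
\E\big[\hat H(\D^{(u)})-\hat H(\D^{(k)})\big]\ge
\frac12\Big(\frac{\tau S}{C}\Big)^2\|\D^{(k)}-\U\|^2
-\tau\|\D^{(u)}-\U\|_\infty-\mathcal{C}\delta-\nu .
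\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:est}. Theorem 3.3 of \cite{hics} asserts
\eqref{eq:est} with no condition on $T$ and without the term $\nu$. Neither can
be omitted, as Appendix~\ref{app:counter} shows. The condition on $T$ makes
precise a step of the original proof, which chooses the temperature so that a
first-order Taylor expansion is accurate. The term $\nu$ is zero for
deterministic updates, and then \eqref{eq:est} is exactly the printed inequality.

\subsection{Convergence Analysis}

We now state the main theorem.

\begin{theorem}
\label{thm:conv}
Let Assumption~\ref{ass:dis} hold, and let every $\nabla F_k$ be $L$-Lipschitz.
Suppose that, conditionally on the history before each local step, the stochastic
gradient used in that step is unbiased and has variance at most $\sigma^2$. If
$R\ge1$ and $0<\eta<1/(3LR)$, then for every $\TT\ge1$ the iteration
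\eqref{eq:alg} satisfies
\begin{equation}
\label{eq:conv}
\frac1\TT\sum_{t=0}^{\TT-1}\E\|\nabla F(\theta^t)\|^2\le
\frac1\TT\left(\frac{F(\theta^0)-F^*}{\mathcal{A}_1}
+\mathcal{A}_2\sum_{t=0}^{\TT-1}\sum_{k=1}^N\omega_k^t\sigma_k^2\right)+\Phi,
\end{equation}
where
\[
\mathcal{A}_1=\frac{R\eta}{2},\qquad \mathcal{A}_2=2,\qquad
\Phi=\frac{L\eta\sigma^2}{1-3LR\eta}.
\]
In particular, the same bound holds for
$\min_{0\le t<\TT}\E\|\nabla F(\theta^t)\|^2$ and for
$\E\min_{0\le t<\TT}\|\nabla F(\theta^t)\|^2$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. The expectation is left implicit in
\cite{hics} and is explicit in the underlying theorem of \cite{yang}. It is
necessary; see Appendix~\ref{app:remarks}. Under \eqref{eq:sigmak},
\[
\sum_{k=1}^N\omega_k^t\sigma_k^2
=\kappa-\rho\sum_{k=1}^N\omega_k^t\,e^{\beta(H(\D^{(k)})-\ln C)} .
\]
Moving probability toward clients with higher label entropy therefore lowers the
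bound. This is the conclusion that Chen and Vikalo draw for HiCS-FL.

\section{Comparison with Existing Analyses}

\textbf{Constants.} Write $q=LR\eta$. Table~\ref{tab} compares our constants with
those obtained at the end of \cite[Appendix A.7]{hics}. The values of
$1/\mathcal{A}_1$ and $\mathcal{A}_2$ are visibly smaller. The value of $\Phi$ is
no larger, because $(1+10q)(1-3q)=1+q(7-30q)\ge1$ for $q\le1/8$. Thus
Theorem~\ref{thm:conv} implies the original theorem, with its explicit constants,
throughout the original range of parameters.

\begin{table}[ht]
\centering
\caption{Constants in the convergence bound. At $q=1/8$, the last three columns
equal $32$, $47$, $36$ in the first row and $2$, $2$, $1.6$ in the second.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{2}
\begin{tabular}{llccc}
\toprule
 & Range & $R\eta/\mathcal{A}_1$ & $\mathcal{A}_2$ & $\Phi/(L\eta\sigma^2)$\\
\midrule
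Chen and Vikalo \cite{hics} & $q\le1/8$, $R\ge2$ & $\dfrac{2}{1-60q^2}$ &
$\dfrac{2+60q^2}{1-60q^2}$ & $\dfrac{1+10q}{1-60q^2}$\\
Theorem~\ref{thm:conv} & $q<1/3$, $R\ge1$ & $2$ & $2$ & $\dfrac{1}{1-3q}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Structure of the proof.} The drift-based arguments of
Section~\ref{sec:background} estimate the inner product of the gradient with the
whole round's update, the second moment of that update, and the drift. They then
combine the estimates and check the signs of the resulting coefficients. Our proof
has one estimate, for one step of one client. It never takes the norm of a sum of
gradients or of noise terms, and it solves no recursion. The learning rate
condition serves only to keep an arithmetic progression positive.

\textbf{Scope.} Like the bound in \cite{hics}, \eqref{eq:conv} has a heterogeneity
term that does not vanish with $\eta$, and it shows no speedup in $K$. Analyses
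that use unbiased sampling and independent clients \cite{yang,abc} obtain stronger
conclusions under those hypotheses. We do not reprove those results.

\section{Conclusion}

We showed that the convergence theorem for HiCS-FL, and for FedAvg under any
client sampling policy, follows from a one-step inequality for a convex quadratic.
No bound on client drift is needed, and the constants improve. We also showed that
the accompanying entropy comparison requires a temperature condition and a
fluctuation term, and we proved it with these two corrections.

\appendix
\section{Appendix}

\subsection{The Mean of the Bias Update}
\label{app:mean}

The formula in Assumption~\ref{ass:mean} holds whenever each sample processed by
client $j$ has label $y\sim\D^{(j)}$ and satisfies
$\E[s_i\mid y=c]=\mathcal{E}_i$ for $c\ne i$. Indeed, conditioning on $y$ and
using $1-s_i=\sum_{c\ne i}s_c$ gives
\[
\E\big[\mathbb{I}\{y=i\}-s_i\big]
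=\D^{(j)}_i(S-\mathcal{E}_i)-(1-\D^{(j)}_i)\mathcal{E}_i
=S\D^{(j)}_i-\mathcal{E}_i .
\]
Now average over the samples and multiply by $\eta R$.

\subsection{Proof of Theorem~\ref{thm:est}}
\label{app:est}

For $z\in\mathbb{R}^C$ with $\sum_iz_i=0$, put
$\psi(s)=\ln\big(\frac1C\sum_ie^{sz_i}\big)$. Then $\psi'(s)$ and $\psi''(s)$ are
the mean and variance of $z_i$ when $i\sim\softmax(sz)$. Direct calculation and
integration by parts give the standard identity (see, e.g., \cite{maurer})
\begin{equation}
\label{eq:J}
J(z):=\ln C-H(\softmax z)=\psi'(1)-\psi(1)=\int_0^1s\,\psi''(s)\,ds .
\end{equation}

Since $\psi(1)\ge0$ by Jensen's inequality, $J(z)\le\psi'(1)\le\|z\|_\infty$.
Since $\psi''\le\|z\|_\infty^2$ and $\ln C\ge\frac12$, we also have
$J(z)\le\min\{\frac12\|z\|_\infty^2,\ln C\}\le\|z\|_\infty\ln C$. Hence
\begin{equation}
\label{eq:upper}
J(z)\le\min\{1,\ln C\}\,\|z\|_\infty .
\end{equation}
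If $\|z\|_\infty\le\frac12\ln C$ and $0\le s\le1$, every coordinate of
$\softmax(sz)$ is at least $C^{-2}$. In that case
$\psi''(s)\ge C^{-2}\sum_i(z_i-\psi'(s))^2\ge C^{-2}\|z\|^2$, and so
\begin{equation}
\label{eq:lower}
J(z)\ge\frac{\|z\|^2}{2C^2}.
\end{equation}

Take $z^{(j)}=\db^{(j)}/T$ and $\mathbf{d}=S\U-\mathcal{E}$. Then
$\E z^{(j)}=\tau\big(S(\D^{(j)}-\U)+\mathbf{d}\big)$. Moreover,
$\|\mathbf{d}\|_\infty=\delta$ and
$\langle\D^{(k)}-\U,\mathbf{d}\rangle=\langle\D^{(k)},\mathbf{d}\rangle\ge-\delta$.
Using $S\le1$ in \eqref{eq:lower} and \eqref{eq:upper}, we obtain
\begin{align*}
\E J(z^{(k)})&\ge\frac{\|\E z^{(k)}\|^2}{2C^2}
\ge\frac{\tau^2}{2C^2}\big(S^2\|\D^{(k)}-\U\|^2-2\delta\big),\\
\E J(z^{(u)})&\le\min\{1,\ln C\}\big(\|\E z^{(u)}\|_\infty+\nu\big)
\le\tau\|\D^{(u)}-\U\|_\infty+\tau\delta\ln C+\nu .
\end{align*}
Subtracting the second line from the first gives \eqref{eq:est}.
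\hfill$\blacksquare$

\medskip
The last display of \cite[Appendix A.6]{hics} has $\tau\ln C$ in place of $\tau$
in front of $\|\D^{(u)}-\U\|_\infty$. The minimum in \eqref{eq:upper} gives that
version of \eqref{eq:est} as well.

\subsection{Counterexamples to the Printed Estimation Bound}
\label{app:counter}

Take $C=2$ and one local step, starting from an output layer with zero weights and
zero bias. Every prediction equals $\U$, so Assumption~\ref{ass:mean} holds with
$\mathcal{E}=\U$, $S=1$ and $\delta=0$. Let $\D^{(u)}=\U$.

\emph{A condition on $T$ is needed.} Let $\D^{(k)}=(\frac34,\frac14)$, and let
both clients use full batches, so that $\nu=0$. The right side of \eqref{eq:est}
is $\tau^2/64$, which equals $1$ for $T=\eta/8$. The left side is at most
$\ln2<1$.

\emph{The term $\nu$ cannot be dropped at any temperature.} Let $\D^{(k)}=\U$. Let
client $u$ use one random sample, and let client $k$ use two independent samples.
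Put $z=(\tau/2,-\tau/2)$. Then $z^{(u)}=\pm z$ always, while $z^{(k)}$ is $0$ with
probability $\frac12$ and $\pm z$ otherwise. The left side of \eqref{eq:est} is
$-\frac12J(z)<0$. Without $\nu$, the right side is $0$.

\subsection{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}

The gradients grow at most linearly, so all iterates have finite second moments.
Fix a round $t$, and let $\E_t$ denote expectation given the history up to and
including the choice of $\mathcal{S}^t$. Put $v=\nabla F(\theta^t)$ and
\[
Q_\lambda(x)=2\langle v,x\rangle+\frac{\|x\|^2}{\lambda},\qquad
\lambda_r=\frac1L-3\eta(R-r),\qquad x_k^r=\theta_k^{t,r}-\theta^t .
\]
Then $0<\lambda_0<\dots<\lambda_R=1/L$ and $\Phi=\eta\sigma^2/\lambda_0$.

\medskip\noindent\emph{One local step.}
Fix $k\in\mathcal{S}^t$ and $0\le r<R$. Write $x=x_k^r$, $\lambda=\lambda_{r+1}$
and $a=\nabla F_k(\theta^t+x)$. Conditionally on the history before this step,
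\begin{align}
\E\,Q_{\lambda_{r+1}}(x_k^{r+1})
&\overset{(a)}{\le}2\langle v,x-\eta a\rangle
 +\frac{\|x-\eta a\|^2}{\lambda}+\eta\Phi\notag\\
&\overset{(b)}{\le}2\langle v,x\rangle+\frac{\|x\|^2}{\lambda-\eta}
 +\eta\big(\|a-v\|^2-\|v\|^2+\Phi\big)\notag\\
&\overset{(c)}{\le}Q_{\lambda_r}(x_k^r)+\eta\big(2\sigma_k^2-\|v\|^2+\Phi\big).
\label{eq:step}
\end{align}
Inequality (a) holds because the gradient noise has mean zero and variance at most
$\sigma^2$. Inequality (b) is the Cauchy--Schwarz inequality
$\|x-\eta a\|^2/\lambda\le\|x\|^2/(\lambda-\eta)+\eta\|a\|^2$, followed by
completing the square in $a$. Inequality (c) uses
$\|a-v\|^2\le2L^2\|x\|^2+2\sigma_k^2$, which follows from smoothness and
Assumption~\ref{ass:dis}, together with
\[
\frac1{\lambda-3\eta}-\frac1{\lambda-\eta}
=\frac{2\eta}{(\lambda-3\eta)(\lambda-\eta)}\ge2\eta L^2 .
\]

\medskip\noindent\emph{Telescoping.}
Apply the $L$-smoothness of $F$, then the convexity of $Q_{1/L}$, and then
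\eqref{eq:step} for $r=R-1,\dots,0$. Since $x_k^0=0$ and $Q_{\lambda_0}(0)=0$, we
get
\begin{align*}
2\,\E_t\big[F(\theta^{t+1})-F(\theta^t)\big]
&\le\E_t\,Q_{1/L}(\theta^{t+1}-\theta^t)
\le\frac1K\sum_{k\in\mathcal{S}^t}\E_t\,Q_{\lambda_R}(x_k^R)\\
&\le R\eta\Big(\frac2K\sum_{k\in\mathcal{S}^t}\sigma_k^2
-\|\nabla F(\theta^t)\|^2+\Phi\Big).
\end{align*}
Taking expectations and summing over $t$ yields
\begin{equation}
\label{eq:sum}
\sum_{t=0}^{\TT-1}\E\|\nabla F(\theta^t)\|^2\le
\frac{2\big(F(\theta^0)-\E F(\theta^{\TT})\big)}{R\eta}
+2\sum_{t=0}^{\TT-1}\sum_{k=1}^N\omega_k^t\sigma_k^2+\TT\Phi .
\end{equation}
Since $F(\theta^{\TT})\ge F^*$, dividing by $\TT$ proves \eqref{eq:conv}.
\hfill$\blacksquare$

\subsection{Remarks on the Convergence Bound}
\label{app:remarks}

\emph{Indexing.} The minimum in \cite{hics} is written over $t\in[\TT]$, and its
proof sums over $t=0,\dots,\TT-1$. Our bound also holds for $t=1,\dots,\TT$.
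Indeed, smoothness gives
$\|\nabla F(\theta^{\TT})\|^2\le2L\big(F(\theta^{\TT})-F^*\big)$, and
$L\le1/(R\eta)$. We may therefore add the term $t=\TT$ to the left side of
\eqref{eq:sum} when we replace $\E F(\theta^{\TT})$ by $F^*$.

\medskip\noindent
\emph{The expectation is needed.} Take one client with $F(\theta)=\theta^2/2$ and
Gaussian gradient noise. For every $\TT$, with positive probability
$|\theta^t|\ge|\theta^0|$ for all $t\le\TT$. The right side of \eqref{eq:conv}
tends to $\mathcal{A}_2\sigma_1^2+\Phi$ as $\TT\to\infty$, whatever $\theta^0$ is.
So for large $|\theta^0|$ and $\TT$, the bound does not hold almost surely with
either row of constants in Table~\ref{tab}.

\end{document}
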